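# Decidability and Synthesis of Nested Abstract Fixpoints over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider abstract domains whose values are the arbitrary conjunctions of a semialgebraic family of constraints on real variables, so that best approximations exist. We ask when nested least and greatest fixpoints of first-order definable monotone maps on such a domain can be computed exactly. We prove that this is possible if and only if the domain contains neither the poset of finite subsets of ℕ nor its dual. The criterion is decidable for each number of variables, and it holds in some domains that have infinite chains and no finite template. Each half of the criterion characterizes one kind of fixpoint. For domains closed under Cartesian products, the first half also characterizes the decidability of the existence of abstract inductive invariants for programs with semialgebraic transitions, and that problem is semidecidable if and only if the domain does not contain the powerset of ℕ.

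## 1 Introduction

Program verifiers usually prove safety by finding an inductive invariant in an abstract domain [6,7]. The question whether one exists is the *Monniaux problem* [11,18]. Ranzato [22] showed that, if the domain has best approximations, this is a question about the least fixpoint of the best correct approximation of the program. He derived a synthesis algorithm under the ascending chain condition and, for disjunctive domains, a greatest fixpoint algorithm under the descending chain condition. He left undecidability in domains with best approximations as future work.

Safety needs a single fixpoint. Liveness, branching-time properties and games need least and greatest fixpoints nested in each other [1,8]. Two general conditions are known to make their abstract versions computable. One is finite height, under which iteration terminates. The other is a *template*, that is, a description of all abstract values by a fixed number of real parameters, to which quantifier elimination applies (see [5,12,17] for least fixpoints). On the negative side, the Monniaux problem is undecidable for convex polyhedra [18,19] and for semilinear sets [11]. These results concern particular domains, which lack best approximations.

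**Main Contributions.** We determine which domains generated by semialgebraic constraints admit the exact computation of all nested fixpoints of definable monotone maps. The answer depends only on the order of the domain: the finite and the cofinite subsets of ℕ are the only obstructions (Theorem 3.2). The maps need not be continuous or additive, and the alternation depth is arbitrary. The case of a single least fixpoint classifies the Monniaux problem.

The criterion does not force a template. In Example 3.4 it holds although least invariants have a non-elementary number of connected components. An inner fixpoint therefore need not be a semialgebraic function of the outer variables, and fixpoints cannot be eliminated one at a time. We prove instead that abstract values are locally unions of separated boxes (Theorem 4.3). We deduce that, near the limit of a monotone family of arguments, every nested fixpoint is definable up to an arbitrarily small shift of the parameters (Theorem 5.1). This weaker property is preserved by both fixpoint operators and suffices for an algorithm.

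All results concern real variables, and our lower bounds use nonlinear transitions. We give no upper bound on complexity.

Several ingredients come from elsewhere. The link between independent sets and embeddings of powersets is classical [4,13]. Lemma 4.1 is inspired by semi-monotone sets [2], and Lemma 4.2 is a version of the Tietze–Nakajima theorem [20,23]. Our rule for least fixpoints is an exact acceleration in the spirit of [14]. The undecidability proof follows Monniaux's idea of placing a computation on a curve [18].

## 2 Background

### 2.1 Order Theory and Abstract Domains

We write $\wp_{\rm fin}$ and $\wp_{\rm cof}$ for the finite and the cofinite subsets of $\mathbb N$, ordered by inclusion. A poset *contains* another if the latter order-embeds into it. An ultrafilter on a directed set is always taken to contain all sets $\{i \mid i\ge i_0\}$, and *almost all* (a.a.) refers to it.

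A family $\mathcal S=(S_y)_{y\in\Lambda}$ of subsets of $\Sigma$, called *constraints*, *generates* the abstract domain $A$ of all their intersections, called *values*. The best approximation of $X\subseteq\Sigma$ is $\mu(X)=\bigcap\{S_y\mid X\subseteq S_y\}$. The *transposed* family $(\{y\mid x\in S_y\})_{x\in\Sigma}$ generates a domain $A^\partial$, and $\delta(X)=\{y\mid X\subseteq S_y\}$ is an order-reversing bijection from $A$ to $A^\partial$.

We write $\overline{\mathcal S}$ for the closure of $\mathcal S$ in the compact space $2^\Sigma$ and call its members *limit constraints*. For finite $E$, $\mu(E)$ is also the intersection of the limit constraints containing $E$.

A *co-matching* of a family consists of points $x_i$ and members $S_i$, for $i\in\mathbb N$, with $x_i\in S_j\Leftrightarrow i\ne j$. The family $\mathcal S$ has one iff $A$ contains $\wp(\mathbb N)$: given an embedding $h$, take $x_i\in h(\{i\})\setminus h(\mathbb N\setminus\{i\})$.

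A set $X$ is *independent* if $x\notin\mu(E)$ for all $x\in X$ and all finite $E\subseteq X\setminus\{x\}$. The domain satisfies the *finite independence condition* (FIC) if all independent sets are finite. By compactness, FIC holds iff $\overline{\mathcal S}$ has no co-matching.

### 2.2 Real Geometry

*Definable* means first-order definable in $\langle\mathbb R,+,\cdot,<\rangle$ without parameters, while *semialgebraic* allows real parameters. We freely use Tarski's decision procedure, cell decomposition, definable choice, the monotonicity theorem, dimension theory and Hardt triviality [3,9]. Cells are Nash cells, hence connected analytic manifolds. A cell of dimension $w$ is identified with an open subset of $\mathbb R^w$ by a coordinate projection. In a semialgebraic family of subsets of $\mathbb R^w$, the boundaries lie in hypersurfaces of bounded degree.

A set is *small* if it has at most the cardinality of $\mathbb R$. We fix a real closed field $\mathbb U\supset\mathbb R$ that realizes all types over small sets.

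A *tame pair* $(K,k)$ consists of real closed fields $k\subsetneq K$ such that every element of $K$ bounded by elements of $k$ is infinitely close to one of them. One example is $(\mathbb U,\mathbb R)$. Another has for $k$ the real algebraic numbers and for $K$ the germs at $+\infty$ of definable functions.

**Fact 2.1** ([10] for (a); [21], building on [15], for (b) and (c)).

(a) *All tame pairs satisfy the same sentences in the language of ordered fields with a predicate for $k$.*

(b) *Every subset of $\mathbb R^n$ defined in $(\mathbb U,\mathbb R)$ with real parameters is semialgebraic.*

(c) *For every formula $\varphi(x,y)$ of ordered fields, the sets $\{x\in\mathbb R^n\mid \mathbb U\models\varphi(x,y)\}$, for $y$ in $\mathbb U$, form a definable family.*

The theory in (a) is recursively axiomatized, hence decidable, so a formula for the family in (c) can be found by search. By (c) and saturation, if $\mathcal S$ is a definable family then so is $\overline{\mathcal S}$, effectively.

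### 2.3 Fixpoint Terms and Programs

Let $\mathcal S$ be a definable family. A monotone map $f:A^k\to A$ is *definable* if $x\in f(X_1,\dots,X_k)$ is expressed by a parameter-free first-order formula over the reals with predicates $X_1,\dots,X_k$. The main examples are the best correct approximations $\mu\circ\psi$, where $\psi$ is given by a formula positive in the $X_j$. They include successor and predecessor transformers, Horn clauses and the controllable predecessors of games. *Fixpoint terms* are given by

$$t::=X\mid f(t_1,\dots,t_k)\mid \mathsf{lfp}\,X.\,t\mid \mathsf{gfp}\,X.\,t,$$

with $f$ definable and monotone. We let variables range over all subsets of $\Sigma$ and read an occurrence of $X$ as $\mu(X)$. A term then denotes a monotone map $\wp(\Sigma)^k\to A$, and its fixpoints are the same in $A$ and in $\wp(\Sigma)$.

A *program* has a finite set $Q$ of nodes, states $\Sigma=Q\times\mathbb R^m$, definable initial states $\Sigma_0$ and a definable transition relation with successor transformer $\mathsf{post}$. Given also a definable property $P$, the *Monniaux problem* asks for a value $I$ with $\Sigma_0\cup\mathsf{post}(I)\subseteq I\subseteq P$. One exists iff $\mathsf{lfp}\,X.\,\mu(\Sigma_0\cup\mathsf{post}(X))\subseteq P$ [22, Lemma 3.2].

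## 3 Forbidden Suborders

**Assumption 3.1.** For each $m$, the domain $A_m\subseteq\wp(\mathbb R^m)$ is generated by a definable family whose formula is computable from $m$. If $X\in A_m$ and $X'\in A_n$, then $X\times X'\in A_{m+n}$.

On $Q\times\mathbb R^m$ we use the domain $A_m^Q$ generated by the constraints "at node $q$, $S_y$ holds". Its transpose is $(A_m^\partial)^Q$. By the pigeonhole principle, it inherits FIC and the absence of co-matchings from $A_m$. A class of fixpoints is *computable* if they are all definable and an algorithm finds defining formulas for them.

**Theorem 3.2.** *Under Assumption 3.1:*

(a) *The values of closed fixpoint terms over the domains $A_m^Q$ are computable iff no $A_m$ contains $\wp_{\rm fin}$ or $\wp_{\rm cof}$.*

(b) *Least fixpoints of definable monotone maps on these domains are computable iff no $A_m$ contains $\wp_{\rm fin}$. Greatest fixpoints are computable iff no $A_m$ contains $\wp_{\rm cof}$.*

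(c) *The Monniaux problem is decidable iff no $A_m$ contains $\wp_{\rm fin}$, and semidecidable iff no $A_m$ contains $\wp(\mathbb N)$.*

(d) *Given the formula for $A_m$, it is decidable which of these three posets $A_m$ contains.*

The proof ends in Section 6. Closure under products is needed only for the lower bounds in (c). The examples below use Proposition 4.9, by which FIC is equivalent to the absence of $\wp_{\rm fin}$.

**Example 3.3.** For constants, intervals, octagons, affine equalities and polynomial equalities of bounded degree, irredundant conjunctions in $m$ variables have bounded length. These domains therefore contain none of the three posets. The closed convex sets contain $\wp(\mathbb N)$, as a strictly monotone convergent sequence on a circle shows. ∎

**Example 3.4.** Consider, on each variable separately, the constraints $x\ge a$ and

$$H(t,h):\quad 0\le x\le t\ \wedge\ x\notin(h,h+1).$$

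Let Gap allow all $t,h$, and let Win require $h\ge t/2$. By the pigeonhole principle, FIC can be checked on one variable.

Both transposes satisfy FIC. Otherwise there is an independent sequence of constraints $H(t_i,h_i)$ with $t_i$ monotone. For $i>1$, the points separating the $i$-th constraint from enough others lie in $(h_i,h_i+1)\cap[0,t_1]$. So the $h_i$ are bounded, and one of these holes is covered by two others, a contradiction.

All finite sets of even natural numbers are values of Gap. Hence in Gap greatest fixpoints are computable and least fixpoints are not.

In Win, if $x<x'<x''$, then $x'\in\mu(\{x,x''\})$ whenever $x<0$, or $x''-x<1$, or $x'\le x''/2$. Every infinite set has such a triple. So Win satisfies FIC, and all its nested fixpoints are computable.

Win has no template. Consider a program with nodes $q_0,\dots,q_k$ that starts at $q_0$ with $(s,x,y)=(6,6,7)$. All transitions require $0<d\le1$, where $d=y-x$.

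- If $s\le x\le 2s-2$, it performs $(x,y):=(x+2,\ x+2+d/2)$.
- If $x=2s$, it moves to the next node with $(s,x,y):=(1/d,\ 1/d,\ 1/d+1)$.

Put $s_0=6$ and $s_{l+1}=2^{s_l/2}$. The reachable values of the three variables at $q_l$ form the sets $\{s_l\}$, $\{s_l+2i\}$ and $\{s_l+2i+2^{-i}\}$, for $0\le i\le s_l/2$. These sets are values and their products are inductive, so they form the least invariant. Its number of components is not elementary in $k$. ∎

We first show that the forbidden suborders control whether values are semialgebraic.

**Lemma 3.5.** *If a family $\mathcal B$ has no co-matching, then $\bigcap\mathcal B$ is the intersection of finitely many members of $\overline{\mathcal B}$.*

*Proof.* Otherwise, for each finite $\mathcal G\subseteq\overline{\mathcal B}$ there are $x_{\mathcal G}\in\bigcap\mathcal G$ and $S_{\mathcal G}\in\mathcal B$ with $x_{\mathcal G}\notin S_{\mathcal G}$. Let $L$ be the limit of $S_{\mathcal G}$ along an ultrafilter. Choose $\mathcal G_1,\mathcal G_2,\dots$ so that $L\in\mathcal G_n$ and, for $i<n$, both $S_{\mathcal G_i}\in\mathcal G_n$ and $x_{\mathcal G_i}\in S_{\mathcal G_n}$. This is possible because $x_{\mathcal G_i}\in L$. We obtain a co-matching. ∎

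**Corollary 3.6.** *Let $A$ be generated by a definable family. If $A$ does not contain $\wp(\mathbb N)$, all values are semialgebraic. Under FIC, every directed union $Z$ of values is a finite intersection of limit constraints, hence semialgebraic.*

*Proof.* For the first claim, apply Lemma 3.5 to the constraints containing a given value. For the second, apply it to the limit constraints containing $Z$, whose intersection is $Z$ by compactness. ∎

## 4 The Shape of Abstract Values

In Sections 4 and 5, $A$ is generated by a definable family.

### 4.1 Boxes

Let $M\subset\mathbb U$ be a small real closed field. A *region* over $M$ is the set $P\subseteq\mathbb U^w$ of realizations of a complete type over $M$ with algebraically independent coordinates. It is the directed intersection of the $M$-definable open cells containing it. By saturation, $P$ is open, and every $\mathbb U$-definable superset of $P$ contains one of these cells.

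An $M$-definable function $u$ on $P$ is $C^1$. It is either constant or has nowhere vanishing gradient, and in the latter case it is an open map. Suppose that $\partial u/\partial x_w\neq0$, and let $M'$ be the real closure of $M(b)$. The points of a nonempty level set $\{u=b\}$ all have the same type over $M'$, and $x_w$ is algebraic over $M'(x_1,\dots,x_{w-1})$. So the level set is the graph of an $M'$-definable function on a region over $M'$.

A *box* is a set $B=\{x\in P\mid u_j(x)<b_j,\ j\le l\}$, with $M$-definable $u_j$ and $b_j\in\mathbb U$. A subset of $\mathbb U^w$ is *connected* if no $\mathbb U$-definable set meets it in a nonempty proper clopen subset. Closures are taken in $P$.

**Lemma 4.1.** *Let $B$ be a box.*

(a) *$B$ is connected. Hence so is its intersection with a level set.*

(b) *If $B\ne\emptyset$ and $z\in P$ satisfies $u_j(z)\le b_j$ for all $j$, then some vector $e$ has $\nabla u_j(z)\cdot e<0$ whenever $u_j(z)=b_j$. In particular, $z\in\operatorname{cl}B$.*

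*Proof.* We use induction on $l$, for all $M$ and $P$. Let $l=0$. If a $\mathbb U$-definable set is clopen on $P$, its boundary misses $P$ and hence misses a cell containing $P$. So the set contains or avoids that cell.

Let $l>0$, and let $B'$ be given by the first $l-1$ inequalities. We may assume that $u=u_l$ is nonconstant. By induction, $B'$ and its intersections with the level sets of $u$ are connected. Hence $u(B')$ and $u(B)$ are convex. A splitting of $B$ thus induces a partition of $u(B)$ into two nonempty open sets. By saturation, both are small intersections of $\mathbb U$-definable sets, so some $\mathbb U$-definable $E\subseteq\mathbb U$ separates them. Then $E$ has a boundary point in $u(B)$, which contradicts the openness of the two parts. This proves (a).

For (b) we may assume $u(z)=b_l$. If $B'$ meets $\{u=b_l\}$, induction in this level set gives a tangent vector that works for $j<l$, and we perturb it in the direction $-\nabla u(z)$. Otherwise $B'=B$ by (a). The vectors that work for $B'$ then form a nonempty open set on which $\nabla u(z)\cdot e\le0$, so the inequality is strict for one of them. ∎

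A *half-space* is a set $\{u<b\}\subseteq P$ with $u$ nonconstant and $M$-definable. Its *opposite* is $\{u>b\}$.

**Lemma 4.2.** *Let $\mathcal H$ be a finite set of half-spaces, closed under opposites, and let $U$ be the trace on $P$ of a $\mathbb U$-definable set. Suppose that, near each $z\in P$, $U$ is either empty or an intersection of members of $\mathcal H$ having $z$ on their boundaries. Then $U$ is a finite union of $\mathcal H$-boxes (intersections of members of $\mathcal H$) with pairwise disjoint closures.*

*Proof.* Lemma 4.1(b), applied to the intersection of a box with the opposite of $G$, gives:

(†) If $z\in\partial G\cap\operatorname{cl}B$ and the half-space $G$ contains the box $B$ near $z$, then $B\subseteq G$.

We show that $U\cap C$ is a finite disjoint union of $\mathcal H$-boxes for each $\mathcal H$-box $C$, by induction on the number of members of $\mathcal H$ whose boundary meets $C$. If there are none, $C$ lies inside or outside $U$ by connectedness.

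Otherwise let a boundary $H$, with sides $H^-$ and $H^+$, meet $C$. By induction, each $U\cap C\cap H^\pm$ is a disjoint union of boxes, called *pieces*. For $z\in U\cap C\cap H$, the two halves of a small cube around $z$ are connected, so they lie in pieces $B^-$ and $B^+$. We say that $z$ *glues* these pieces.

Fix a glued pair. Let $\Gamma$ be the set of points gluing it, and let $D\subseteq C$ be the intersection of the members of $\mathcal H$ containing $B^-\cup B^+$. Then $\Gamma\subseteq D$, and $\Gamma$ is open in $H$.

*Claim: $D\cap H=\Gamma$.* Let $z\in D\cap\operatorname{cl}\Gamma$. If $z\notin U$, some $G\in\mathcal H$ with $z\in\partial G$ contains $U$ near $z$. By (†), $G$ contains $B^-\cup B^+$, contradicting $z\in D$. So $z\in U$ and hence $z\in\Gamma$. Thus $\Gamma$ is clopen in the connected set $D\cap H$.

*Claim: $D\cap H^-=B^-$.* Otherwise, by connectedness, some $z\in D\cap H^-$ lies on the boundary of a half-space $G$ defining $B^-$. Since $z\in D$, we have $B^+\not\subseteq G$. Also $\partial G$ misses $\Gamma$, for otherwise (†) would give $H^-\subseteq G$. Hence $\Gamma\subseteq G$, so $G$ meets $B^+$, and by connectedness so does $\partial G$. The connected set $D\cap\partial G$ now meets both sides of $H$. It therefore meets $D\cap H=\Gamma$, a contradiction.

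By symmetry, $D=B^-\cup\Gamma\cup B^+$. By Lemma 4.1(b), every point of $H\cap\operatorname{cl}B^-$ lies in the closure of $D\cap H^+=B^+$, and conversely. So each piece is glued to at most one other. The boxes $D$ and the unglued pieces partition $U\cap C$, which completes the induction.

Finally take $C=P$. Every point has a cube around it that meets $U$ in a box. This box is connected, so it meets at most one part of the partition. Hence the closures are disjoint. ∎

### 4.2 Charts

We return to the reals and fix a semialgebraic $Z\subseteq\Sigma$. Let $C\subseteq Z$ be a cell with finitely many continuous, open, semialgebraic functions $u_j:C\to\mathbb R$, each unbounded above. Its *boxes* are the sets

$$T_C(c)=\{x\in C\mid u_j(x)<c_j\text{ for all }j\},\qquad c_j\in\mathbb R\cup\{\infty\}.$$

Interiors and closures are taken in $C$. We call $C$ a *chart* of $Z$ if:

- **(C1)** for every finite $c$, $T_C(c)\subseteq\mu(E)$ for some finite $E\subseteq Z$;
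- **(C2)** for every limit constraint $L$, the interior of $L\cap C$ is a finite union of boxes with pairwise disjoint closures.

A point of $Z$, with no functions, is a chart.

**Theorem 4.3.** *Under FIC, every nonempty semialgebraic $W\subseteq Z$ contains finitely many charts of $Z$ that cover it up to a set of smaller dimension.*

*Proof.* We may assume that $W$ is an open cell in $\mathbb R^w$ with $w\ge1$. To *shrink* $W$ means to discard a nowhere dense semialgebraic set and treat the remaining open cells separately. Let $(L_y)$ be the traces on $W$ of the limit constraints, and put $U_y=\operatorname{int}\operatorname{cl}L_y$. Let each $\partial L_y$ lie in a hypersurface of degree at most $d$.

*Step 1: after shrinking, $U_y=\operatorname{int}L_y$ for all $y$.* Otherwise $\bigcup_y(U_y\setminus L_y)$ has interior. Definable choice gives a ball $O$ and a map $v\mapsto y(v)$ on $O$ with $O\subseteq U_{y(v)}$ and $v\notin L_{y(v)}$. The set $\{(v,v')\in O^2\mid v'\notin L_{y(v)}\}$ has dimension less than $2w$, so it lies in a hypersurface. A sequence in $O$ whose coordinates are algebraically independent over the coefficients of that hypersurface is an independent set, contradicting FIC.

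*Step 2: after shrinking, every point is interior to $\mu(E)\cap W$ for some finite $E\subseteq Z$.* Call $x\in W$ *bad* if no finite $E\subseteq W$ works. By saturation, this means that for some $y$ in $\mathbb U$, $L_y$ contains all real points of $W$ and omits a point infinitely close to $x$. By Fact 2.1(b), the bad points form a semialgebraic set.

Suppose that it contains a ball $O_0$. At stage $i$, take a finite subset of $O_{i-1}$ lying on no hypersurface of degree at most $d$. Choose $L_{y_i}$ that contains this set and $x_1,\dots,x_{i-1}$, and omits some $x_i\in O_{i-1}$. One point of the finite set is interior to $L_{y_i}$, so there is a ball $O_i\subseteq O_{i-1}\cap L_{y_i}$. This builds a co-matching, contradicting FIC.

*Step 3: after shrinking, there are Nash functions $u_1,\dots,u_l$ without critical points such that each $\partial U_y$ lies in boundedly many of their level sets.* Call $z$ a *smooth point* of $L_y$ if $\{g<0\}\subseteq L_y\subseteq\{g\le0\}$ near $z$, for a polynomial $g$ of degree at most $d$ with $g(z)=0\ne\nabla g(z)$. Since $U_y$ is regular open, its boundary has pure dimension $w-1$, and the smooth points are dense in it. Let $N_z$ be the set of unit normals $\nabla g(z)/|\nabla g(z)|$ obtained as $y$ varies.

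Suppose that $N_z$ is infinite on an open set. After permuting and reflecting coordinates, there is an open set of pairs $(z,\theta)$ for which some $\xi\in N_z$ has $\xi_2<0$ and $-\xi_1/\xi_2=\theta$. Choose $y$, $g$ and the radius of the neighbourhood continuously near some $(z^0,\theta^0)$. Restrict to the plane through $z^0$ in the first two coordinates.

By the implicit function theorem, there are $\kappa>0$ and a rectangle around $z^0$ such that, for all nearby $(z,\theta)$, the following holds in the rectangle. The set $L_y$ contains the points above, and omits the points below, the graph of a function $f$ that passes through $z$ with slope $\theta$ and has $|f''|\le\kappa$.

Take a short arc of the parabola through $z^0$ with slope $\theta^0$ and second derivative $2\kappa$. For $v$ on the arc, let $\theta$ be the slope at $v$ and let $z=v+(0,\varepsilon)$. Then $L_y$ omits $v$ and contains all points of the arc at horizontal distance greater than $\sqrt{2\varepsilon/\kappa}$ from $v$. So the arc is independent, contradicting FIC.

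After shrinking, therefore, $N_z$ consists of distinct vectors $\xi^1(z),\dots,\xi^l(z)$ that are Nash in $z$. A hypersurface germ through $z$ everywhere normal to $\xi^i$ is unique, by uniqueness for differential equations in planes through $z$. So the boundary germ with normal $\xi^i(z)$ does not depend on $y$.

Let $g_i(z)$ be the monic polynomial of degree at most $d$ with least leading monomial that vanishes on this germ. It depends semialgebraically on $z$ and is constant along the germ. It is not constant on an open set, because it vanishes at $z$. After shrinking, one of its coefficients $u_i$ is Nash without critical points. This function is locally constant on the smooth points of $L_y$ with normal $\xi^i$, so it takes boundedly many values there. Step 3 follows by density.

*Step 4: local convexity.* Let $P$ be a region over $\mathbb R$ inside $W$, and let $y$ be in $\mathbb U$. By Step 3, finitely many level sets of the $u_i$ cover $\partial U_y$. Let $\mathcal H$ consist of their sides. We verify the hypothesis of Lemma 4.2 for $U_y\cap P$ at a point $z\in P$.

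Let $v_1,\dots,v_k$ be the functions whose chosen level sets pass through $z$. The *sign of $x$ at $z$* is the vector of signs of $v_j(x)-v_j(z)$. In a small cube around $z$, the points of a given sign $\sigma\in\{+,-\}^k$ form a box $V_\sigma$, which lies inside or outside $U_y$. By Lemma 4.1(b), $V_\sigma$ is nonempty iff the cone $K_\sigma=\{e\mid \operatorname{sign}(\nabla v_j(z)\cdot e)=\sigma_j\text{ for all }j\}$ is nonempty. Put

$$K=\operatorname{int}\operatorname{cl}\bigcup\{K_\sigma\mid V_\sigma\subseteq U_y\}.$$

If $K$ is convex, it is empty or an intersection of sides of the hyperplanes $\nabla v_j(z)^\perp$. Since $U_y$ is regular open, it then has the required form.

Suppose that $K$ is not convex. As $K$ is regular open, $K+K\not\subseteq\operatorname{cl}K$. So there are $a\in K_{\sigma_1}$ and $e\in K_{\sigma_2}$ with $a+e\in K_{\sigma_3}$, where $V_{\sigma_1}$ and $V_{\sigma_2}$ lie inside $U_y$ and $V_{\sigma_3}$ lies outside. The existence of such $y$, $a$, $e$ and such a cube is a first-order property of $z$. It therefore holds on a real ball, say around $0$, with cubes of size bounded below.

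Fix real $a,e$ for $z=0$, and let $y(\lambda)$ be a witness for $z=-\lambda a$. For small $\lambda>0$:

- $0$ has sign $\sigma_1$ at $-\lambda a$, so $0\in U_{y(\lambda)}$;
- $\lambda e$ has sign $\sigma_2$ at $0$ and sign $\sigma_3$ at $-\lambda a$.

Choose $\lambda_1,\lambda_2,\dots$ in turn. Take $\lambda_i$ so small that, for $j<i$, $\lambda_ie\in U_{y(\lambda_j)}$ and the point $x_j$ has sign $\sigma_2$ at $-\lambda_ia$. Then take $x_i$ near $\lambda_ie$, with the same signs and memberships, and off $\partial L_{y(\lambda_i)}$. The points $x_i$ and the sets $L_{y(\lambda_i)}$ form a co-matching, contradicting FIC.

*Step 5: compactness.* By Lemma 4.2, $U_y\cap P$ is a finite union of boxes in the functions $\pm u_i$, with disjoint closures. By saturation, this remains true on a semialgebraic open cell containing $P$. For a given cell and number of boxes, it is a first-order property of $y$. By saturation again, finitely many cells suffice for all $y$, and we intersect them. As $P$ varies, a last use of saturation shows that finitely many of the resulting open sets cover $W$ up to a nowhere dense set.

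Decompose these sets into cells. On each open cell $C$, take the functions $\pm u_i$, together with the coordinates of a semialgebraic homeomorphism $C\to\mathbb R^w$ and their negatives. Reparametrize each function so that its range is $\mathbb R$. Then (C2) holds by Step 1. Boxes with finite bounds are relatively compact in $C$, so (C1) holds by Step 2. ∎

We assume FIC from here through Proposition 4.8. Induction on dimension gives the form in which we use the theorem.

**Corollary 4.4.** *Choose a nowhere dense semialgebraic $H_C\subseteq C$ for every chart $C$. Then every semialgebraic $W\subseteq Z$ is a finite union of sets $C\setminus H_C$ with $C\subseteq W$.* ∎

### 4.3 Interpolation by Boxes

For $p,p'\in\mathbb R^N$, write $p\ll p'$ if $p_j<p'_j$ for all $j$. We allow $N=0$, in which case $p\ll p$. "For large $p$" means that all coordinates exceed some bound.

**Lemma 4.5.**

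(a) *If $B\subseteq\mathbb R^N$ is semialgebraic, every large $p\in B$ is a limit of points $p'\in B$ with $p'\ll p$, and also of points $p'\in B$ with $p'\gg p$.*

(b) *If $O(p)$ is a monotone semialgebraic family of open subsets of a cell $C$, with union $C$, then $O(p)$ is connected for large $p$.*

*Proof.* In both cases the counterexamples form a semialgebraic set. If it has arbitrarily large points, it contains a continuous semialgebraic curve $p(t)$ whose coordinates increase strictly to $\infty$. This is absurd in case (a).

In case (b), Hardt triviality makes $\{(t,x)\mid t\ge t_0,\ x\in O(p(t))\}$ disconnected for large $t_0$. But any two of its points can be joined: increase $t$ until $O(p(t))$ contains a path between their second components. ∎

Let $C$ be a chart. By Lemma 4.5(b), applied for each pattern of infinite coordinates, $T_C(c)$ is nonempty and connected for large $c$. Call $c$ *tight* if $c_j=\sup u_j(T_C(c))$ for all $j$. Since the $u_j$ are open and unbounded, every nonempty box has tight bounds, and there are arbitrarily large finite tight vectors. Fix one, $c_C$, above which all boxes are nonempty and connected. We call $T_C(c_C)$ the *core* of $C$.

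By Corollary 3.6, (C2) also holds for values in place of limit constraints. If a value $I$ contains the core, one of its boxes does. We call it the *main box* $m_C(I)$ and write $\beta_C(I)$ for its tight bounds. It is the union of the boxes $T_C(c)\subseteq I$ with $c\ge c_C$. So it is connected, monotone in $I$, and semialgebraic in families.

**Lemma 4.6.** *For each chart $C$ there is $d_C$ with the following property. For every value $I$ containing the core, there is a nonzero polynomial $g$ on $C$, of degree at most $d_C$, such that every connected Nash manifold $O\subseteq I\cap C$ meeting $m_C(I)$ lies in $\{g=0\}$ or in $\operatorname{cl}m_C(I)$.*

*Proof.* Write $I$ as a finite intersection of limit constraints. Then $m_C(I)$ is the intersection of their boxes containing the core, and one constraint for each $u_j$ suffices. Let $g$ vanish on the boundaries of these constraints. By (C2), each point of $\operatorname{cl}m_C(I)$ has a neighbourhood in which $I\subseteq m_C(I)\cup\{g=0\}$. If $g$ does not vanish identically on $O$, its zeros are nowhere dense in $O$. Then $O\cap\operatorname{cl}m_C(I)$ is clopen in $O$. ∎

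An *exhaustion* is a monotone semialgebraic family $J(p)$, $p\in\mathbb R^N$, of values whose union contains $Z$.

**Lemma 4.7.** *For an exhaustion $J$ and a semialgebraic $W\subseteq Z$, there are finitely many charts $C\subseteq W$ such that $J(p)\cap W\subseteq\bigcup_Cm_C(J(p'))$ for all large $p\ll p'$.*

*Proof.* Let $C$ be any chart. By (C1) and Lemma 4.5(b), the interior of $J(p)\cap C$ is $m_C(J(p))$ for large $p$. So the pairs $(x,p)$ with $p$ large and $x\in (J(p)\cap C)\setminus m_C(J(p))$ form a set of dimension less than $\dim C+N$. The set $H_C$ of those $x$ whose fibre has dimension $N$ is thus nowhere dense. If $x\in (J(p)\cap C)\setminus m_C(J(p'))$ with $p\ll p'$ large, the fibre of $x$ contains the interval $[p,p']$, so $x\in H_C$. Apply Corollary 4.4. ∎

For a finite set $\mathcal A$ of charts, let $T_{\mathcal A}(c)$ be the union of one box in each chart, with all the bounds listed in $c$. Define $\overline T_{\mathcal A}(c)$ likewise with non-strict inequalities. We call $\mathcal A$ an *atlas* if it covers $Z$.

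Values $I^i$, indexed by a set with an ultrafilter, *tend to $Z$* if each point of $Z$ lies in a.a. $I^i$. By (C1), each point of a chart $C$ then lies in a.a. $m_C(I^i)$, and $\beta_C(I^i)\to\infty$. The complexity of the $I^i$ may be unbounded. The next result replaces them by members of a single semialgebraic family, for the purpose of comparison with exhaustions.

**Proposition 4.8 (Interpolation).** *Let $I^i$ tend to $Z$. Below, $J$ ranges over all exhaustions, $p^i\ll q^i$ range over all parameters with $p^i\to\infty$, and inclusions are meant for a.a. $i$.*

(a) *There is an atlas such that, with $c^i=\beta(I^i)$,*
$$J(q^i)\subseteq I^i\quad\text{implies}\quad J(p^i)\cap Z\subseteq\overline T(c^i).$$

(b) *There are an atlas and bounds $c^i\to\infty$ with $I^i\cap Z\subseteq\overline T(c^i)$ such that*
$$I^i\subseteq J(p^i)\quad\text{implies}\quad T(c^i)\subseteq J(q^i).$$

*Proof.* (a) For a chart $C$, let $g^i$ be the polynomial of Lemma 4.6 for $I^i$, scaled to norm $1$. Let $H_C$ be the zero set of $\lim g^i$, which is a nonzero polynomial. Choose an atlas whose sets $C\setminus H_C$ cover $Z$.

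For $C$ in the atlas, Lemma 4.7 gives finitely many charts $C'\subseteq C\setminus H_C$ with
$$J(p^i)\cap(C\setminus H_C)\subseteq\bigcup m_{C'}(J(q^i))\subseteq\bigcup m_{C'}(I^i).$$
For a.a. $i$, a fixed point of $C'$ lies in $m_{C'}(I^i)\cap m_C(I^i)$ and is not a zero of $g^i$. By Lemma 4.6, $m_{C'}(I^i)\subseteq\operatorname{cl}m_C(I^i)\subseteq\overline T(c^i)$.

(b) Fix a chart $C$ and an index $j$. For polynomials $g$ of degree at most $d_C$, put
$$s^i_j(g)=\sup\{u_j(x)\mid x\in I^i\cap C,\ g(x)\ne0\}.$$
Let $g\preceq g'$ mean that $s^i_j(g)\le s^i_j(g')$ for a.a. $i$. This is a total preorder, and each set $\{g\mid g\preceq g'\}$ is a linear subspace of a finite-dimensional space. So there is a least nonzero polynomial $g_j$.

Let $H_C$ be the zero set of $\prod_jg_j$, choose an atlas whose sets $C\setminus H_C$ cover $Z$, and put $c^i_{C,j}=s^i_j(g_j)$. Then $I^i\cap Z\subseteq\overline T(c^i)$. Also $c^i\to\infty$, because $C\setminus H_C$ is dense in $C$.

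Suppose that $I^i\subseteq J(p^i)$, and put $K^i=J(q^i)$. For $C$ in the atlas, Lemma 4.7 gives finitely many charts $C'\subseteq C$ with $I^i\cap C\subseteq\bigcup m_{C'}(K^i)$. Let $g^i$ be the polynomial of Lemma 4.6 for $K^i$ and $C$. The set of those $C'$ on which $g^i$ vanishes identically is the same for a.a. $i$. Fix one such $g^i$ and call it $g$. For the other $C'$, Lemma 4.6 gives $m_{C'}(K^i)\subseteq\operatorname{cl}m_C(K^i)$. Hence, for a.a. $i$,
$$c^i_{C,j}\le s^i_j(g)\le\beta_{C,j}(K^i),$$
and so $T(c^i)\subseteq K^i$. ∎

As a first application, FIC depends only on the order of the domain.

**Proposition 4.9.** *$A$ satisfies FIC iff it does not contain $\wp_{\rm fin}$.*

*Proof.* The map $\mu$ embeds the finite subsets of an independent set into $A$.

Conversely, assume FIC and let $h:\wp_{\rm fin}\to A$ be an embedding. Put $V_k=h(\{k\})$, so that $V_k\not\subseteq h(E)$ when $k\notin E$. Put $Z_k=\bigcup_{E\not\ni k}h(E)$. Points $x_k\in V_k\setminus Z_k$ form an independent set, so $V_k\subseteq Z_k$ for all but finitely many $k$. Let $Z$ be the union of the best approximations of the finite subsets of $\bigcup_kV_k$. It is semialgebraic by Corollary 3.6, and $Z\subseteq Z_k$ for all but finitely many $k$.

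The values $h(E)$ tend to $Z$. Take the atlas of Proposition 4.8(a), with $c^E=\beta(h(E))$. Choose $E_0$ such that $c^{E_0}$ is defined and has as many infinite coordinates as possible. Choose $k\notin E_0$ with $Z\subseteq Z_k$.

Apply the proposition to $J(p)=\mu(V_k\cup T(p))$, with $q^E=\min(c^E,|E|)$ and $p^E=q^E-1$ coordinatewise. It gives $V_k\subseteq\overline T(c^E)$ for some $E\supseteq E_0$. Since $Z\subseteq Z_k$, there is $E'\supseteq E_0$ with $k\notin E'$ such that $c^{E'}$ exceeds $c^E$ in every finite coordinate. Then $V_k\subseteq T(c^{E'})\subseteq h(E')$, a contradiction. ∎

## 5 Synthesis of Nested Fixpoints

### 5.1 Approximants

A *ladder* for a monotone map $F:\wp(\Sigma)\to A$ consists of sets $T(c)$, for $c\in[0,1]^M$, and a monotone map $\Phi$ of this cube into itself, such that:

- for each $x$, the set $\{c\mid x\in T(c)\}$ is open and upward closed;
- $T(\Phi(c))\subseteq\mu(T(c)\cup F(T(c)))$ for all $c$.

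If $I$ is a value with $T(0)\cup F(I)\subseteq I$, then $T(\mathsf{lfp}\,\Phi)\subseteq I$. Indeed, $\{c\mid T(c)\subseteq I\}$ is closed, contains $0$ and is preserved by $\Phi$, so it contains all transfinite iterates of $\Phi$ from $0$.

The *approximants* of a term are generated by the following rules. Here $Y$ is the tuple of free variables, and $F'$ is an approximant of $F(X,Y)$.

1. A variable approximates itself. If each $t'_j$ approximates $t_j$, then $f(t'_1,\dots,t'_k)$ approximates $f(t_1,\dots,t_k)$.
2. The constant $\mu(\emptyset)$ approximates every term. If $t'$ and $t''$ approximate $t$, so does $\mu(t'\cup t'')$.
3. For each definable family $(T_e)$, the term $\mathsf{gfp}\,X.F$ is approximated by
$$Y\mapsto\mu\Big(\bigcup\{T_e\mid T_e\subseteq F'(T_e,Y)\}\Big).$$
4. If $G'$ approximates $\mathsf{lfp}\,X.F$, so does $Y\mapsto F'(G'(Y),Y)$. For each definable family of pairs $(T_e,\Phi_e)$, so does
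$$Y\mapsto\mu\Big(\bigcup\{T_e(\mathsf{lfp}\,\Phi_e)\mid (T_e,\Phi_e)\text{ is a ladder for }F'(\cdot,Y),\ T_e(0)\subseteq G'(Y)\}\Big).$$

By induction, every approximant of $t$ is monotone, takes its values in $A$, lies below $t$, and is given by a first-order formula in $Y$. The approximants of $t$ form a directed set and can be enumerated. In rules 3 and 4 the parameter $e$ ranges over real tuples, so every semialgebraic family is part of a family that the rules allow.

### 5.2 Completeness

**Theorem 5.1.** *Assume FIC. Let $t$ be a term, and let $Y(b)$, $b\in\mathbb R^N$, be a monotone semialgebraic family of arguments. Then $t$ has an approximant $t'$ such that*
$$t(Y(b))\subseteq t'(Y(b'))\qquad\text{for all large }b\ll b'.$$
*In particular, every closed term equals one of its approximants.*

*Proof.* We use induction on $t$. Variables and applications are immediate from rule 1.

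In the two fixpoint cases we obtain an atlas and bounds $c^i$. The same coordinates of $c^i$ are infinite for a.a. $i$. We *freeze* them at $\infty$ and regard $c$ as the real vector of the remaining ones. Then $\overline T(c)\subseteq T(c')$ whenever $c\ll c'$. We write $p=(b,c)$, $p'=(b',c')$, and so on.

*Greatest fixpoints.* Let $t=\mathsf{gfp}\,X.F$. The set $Z=\bigcup_bt(Y(b))$ is semialgebraic by Corollary 3.6. Suppose that the claim fails. Then for each index $i=(G',r)$, with $G'$ an approximant of $t$ and $r\in\mathbb R$, there are $r\le b^i\ll a^i$ with
$$I^i:=t(Y(b^i))\not\subseteq G'(Y(a^i)).\tag{1}$$
Along an ultrafilter on the indices, the values $I^i\subseteq Z$ tend to $Z$. Take the atlas and the bounds $c^i$ of Proposition 4.8(b), and freeze the infinite coordinates.

The induction hypothesis, for $F$ and the family $(T(c),Y(b))$, gives an approximant $F'$ with
$$F(T(c),Y(b))\subseteq J(p'):=F'(T(c'),Y(b'))\qquad\text{for large }p\ll p'.$$
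We have $I^i=F(I^i,Y(b^i))$ and $I^i\subseteq\overline T(c^i)$. Passing through an intermediate parameter, we get $I^i\subseteq J(p')$ for a.a. $i$ and all $p'\gg p^i$. In particular, $J$ is an exhaustion.

Consider the semialgebraic set
$$B=\{p\mid T(c)\subseteq J(p')\text{ for all }p'\gg p\}.$$
It contains a.a. $p^i$. Otherwise we could choose counterexamples $q^i\gg p^i$ and contradict Proposition 4.8(b), applied to $(p^i+q^i)/2\ll q^i$.

For a.a. $i$, Lemma 4.5(a) gives $p\in B$ with $p\gg p^i$ and $b\le a^i$. It also shows that $p$ is a limit of points $p'\in B$ with $p'\ll p$. The set $T(c)$ is the union of the corresponding sets $T(c')$, each of which lies in $J(p)$. Hence
$$I^i\subseteq T(c)\subseteq F'(T(c),Y(a^i)).$$
Let $G''$ be the approximant given by rule 3 for $F'$ and the family $T$. Then $I^i\subseteq G''(Y(a^i))$ for a.a. $i$. But a.a. indices $(G',r)$ have $G''\subseteq G'$, which contradicts (1).

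*Least fixpoints.* Let $t=\mathsf{lfp}\,X.F$. Now let $Z$ be the union of the values $G'(Y(b))$ over all $b$ and all approximants $G'$ of $t$. This union is directed, so $Z$ is semialgebraic. Suppose that the claim fails.

Consider an index $i=(\mathcal A,F',r)$, with $\mathcal A$ a finite set of charts of $Z$, $F'$ an approximant of $F$, and $r\in\mathbb R$. Choose finite tight bounds $c^0\ge r$ above those of the cores. For $c\in[c^0,\infty]$ put
$$K(b,c)=\mu\big(T_{\mathcal A}(c)\cup F'(T_{\mathcal A}(c),Y(b))\big),\qquad \Phi_b(c)=\beta(K(b,c)).$$
The map $\Phi_b$ is monotone and sends $[c^0,\infty]$ into itself. After rescaling this cube, $(T_{\mathcal A},\Phi_b)$ is a ladder for $F'(\cdot,Y(b))$, semialgebraic in $b$.

By (C1), some approximant of $t$ contains $T_{\mathcal A}(c^0)$ at $Y(b)$ for all large $b$. Rule 4 thus gives an approximant $G'$ with $T_{\mathcal A}(\mathsf{lfp}\,\Phi_b)\subseteq G'(Y(b))$ for large $b$. Since the claim fails for $G'$, there are large $a^i\ll b^i$ above $r$ such that, with $c^i=\mathsf{lfp}\,\Phi_{b^i}$,
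$$t(Y(a^i))\not\subseteq T_{\mathcal A}(c^i).\tag{2}$$
Put $I^i=K(b^i,c^i)$. Then $\beta(I^i)=c^i$, and $I^i\subseteq Z$ by rules 2 and 4.

Along an ultrafilter on the indices, the $I^i$ tend to $Z$, because every point of $Z$ is a chart. Take the atlas of Proposition 4.8(a). It is contained in $\mathcal A$ for a.a. $i$. Write $T$ for its family of boxes, restrict $c^i$ to it, and freeze the infinite coordinates.

The induction hypothesis gives an approximant $F''$ of $F$ with
$$F(T(c),Y(b))\subseteq J(p'):=\mu\big(T(c')\cup F''(T(c'),Y(b'))\big)\qquad\text{for large }p\ll p'.$$
The family $J$ is an exhaustion, and $J(p^i)\subseteq I^i\subseteq Z$ for a.a. $i$. Consider the semialgebraic set
$$B=\{p\mid J(p')\subseteq\overline T(c)\text{ for all }p'\ll p\}.$$
It contains a.a. $p^i$. Otherwise, by monotonicity, we could choose counterexamples within distance $1$ of $p^i$ and contradict Proposition 4.8(a).

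For a.a. $i$, Lemma 4.5(a) gives $p\in B$ close to $p^i$ with $p\ll p^i$ and $b\ge a^i$. It also shows that $p$ is a limit of points $p'\in B$ with $p'\gg p$. For each such $p'$, choose $p\ll p_1\ll p_2\ll p'$. Then
$$F(\overline T(c),Y(b))\subseteq F(T(c_1),Y(b_1))\subseteq J(p_2)\subseteq\overline T(c').$$
Letting $p'$ tend to $p$ gives $F(\overline T(c),Y(b))\subseteq\overline T(c)$. By fixpoint induction,
$$t(Y(a^i))\subseteq t(Y(b))\subseteq\overline T(c)\subseteq T(c^i),$$
which contradicts (2). ∎

### 5.3 The Algorithm

For a closed term $t$ over $A$, let $t^\partial$ be the term over $A^\partial$ obtained by conjugating each map with $\delta$ and exchanging $\mathsf{lfp}$ with $\mathsf{gfp}$. Its maps are definable, and its value is $\delta(t)$.

**Corollary 5.2.** *If $A$ and $A^\partial$ satisfy FIC, the following procedure terminates and returns the value of $t$:*

> enumerate the pairs of approximants $t'$ of $t$ and $t''$ of $t^\partial$;
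> **return** $t'$ as soon as $\delta(t')=t''$.

*If $t=\mathsf{lfp}\,X.f(X)$, then FIC for $A$ suffices: return the first approximant $t'$ with $f(t')\subseteq t'$.*

*Proof.* Both tests are sentences over the reals. Since $t''\subseteq\delta(t)\subseteq\delta(t')$, the first test succeeds only if $t'=t$. The same holds for the second, by fixpoint induction. Theorem 5.1, applied to $A$ and in the first case also to $A^\partial$, gives termination. ∎

The procedure is uniform in the formula defining the constraints. It does not need to construct charts, which occur only in the termination proof.

## 6 Undecidability

**Lemma 6.1.** *It is decidable whether a definable family $(L_y)$ has a co-matching. If it has one, there are integers $t_1,D\ge2$ and a definable curve $\gamma:[t_1,\infty)\to\Sigma$ with the following property. Call $E\subseteq[t_1,\infty)$ sparse if $a'\ge a^D$ for all $a<a'$ in $E$. For sparse $E$ and $s\in[t_1,\infty)\setminus E$, some $L_y$ contains $\gamma(E)$ and omits $\gamma(s)$.*

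*Proof.* For $v=(x,y)$ and $v'=(x',y')$, let $R(v,v')$ say that $x\in L_{y'}\setminus L_y$ and $x'\in L_y\setminus L_{y'}$. By Fact 2.1(c), the real traces of the formulas $R(v,v^*)$, for $v^*$ in $\mathbb U$, form a family $\theta(v,e)$. Consider the following sentence about a tame pair $(K,k)$:
$$\exists v^*\in K\ \exists e\in k\ \big[\theta(v^*,e)\wedge\forall v\in k\,(\theta(v,e)\to R(v,v^*))\big].$$
A co-matching $(v_i)$ makes it true in $(\mathbb U,\mathbb R)$: let $v^*$ realize the limit type of the $v_i$, and let $e$ describe the trace of $R(v,v^*)$.

If the sentence is true, then by Fact 2.1(a) it is true in the pair of germs. This gives a definable curve $v(t)=(\gamma(t),y(t))$ such that $R(v(s),v(t))$ holds for large $s$ and all $t$ large enough given $s$. Definable functions are polynomially bounded, so there are $t_0,d\ge2$ such that it holds whenever $s\ge t_0$ and $t\ge s^d$. Such a curve yields a co-matching. Hence the sentence decides the question.

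For large $u$, the *hole* $H_u=\{s\ge t_0\mid\gamma(s)\notin L_{y(u)}\}$ satisfies $u\in H_u\subseteq(u^{1/d},u^d)$. So a hole containing $s$ lies in $(s^{1/d^2},s^{d^2})$. With $D=d^4$, this interval has at most one point of a sparse set. It therefore suffices to find, for large $s$ and any $\varepsilon>0$, holes containing $s$ inside $(-\infty,s+\varepsilon)$ and inside $(s-\varepsilon,\infty)$.

The function $h(u)=\sup H_u$ is eventually continuous and strictly increasing. If the supremum is eventually attained, take $u=h^{-1}(s)$. Otherwise $H_u$ eventually contains an interval $(h_1(u),h(u))$ with $h_1<h$ continuous, and we take $u$ slightly above $h^{-1}(s)$. The argument for the infimum is symmetric. ∎

Taking singletons for $E$ shows that $\gamma$ is injective.

**Proposition 6.2.** *Let $A$ be generated by a definable family and fail FIC. Then least fixpoints of definable monotone maps on the domains $A^Q$ are not computable. If $A=A_m$ as in Assumption 3.1, the Monniaux problem with $3m$ variables is undecidable. If moreover $A_m$ contains $\wp(\mathbb N)$, it is not semidecidable.*

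*Proof.* Apply Lemma 6.1 to the limit constraints. For every finite sparse $E$,
$$\gamma^{-1}(\mu(\gamma(E)))=E.\tag{3}$$

Take a deterministic two-counter machine with states $Q$, among them a halting accept state and a halting reject state. The machines that accept and those that reject are recursively inseparable [16].

For $t\ge t_1$ and real $0\le c_1,c_2\le t$, call $(q;\gamma(t),\gamma(t+c_1),\gamma(t+c_2))$ the *code* of $(q,c_1,c_2)$ at time $t$. Our transition system starts from the code of the initial configuration at time $t_1$. It takes a code at time $t$ to the code of the next configuration at time $(2t)^D$, where decrements require a counter value of at least $1$. It has no other transitions. The property to prove is that no code occurs at the reject state. It fails if the machine rejects.

Suppose that the machine accepts. Let $\tau_0<\tau_1<\cdots$ be the times in its run. For $j=0,1,2$, let $E_{q,j}$ be the set of curve parameters in block $j$ of the codes visited at $q$. Step $i$ contributes a parameter in $[\tau_i,2\tau_i]$, so these sets are finite and sparse. Put $X_{q,j}=\mu(\gamma(E_{q,j}))$.

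By (3), a code in $X_{q,0}\times X_{q,1}\times X_{q,2}$ has time $\tau_i$ for a step $i$ at $q$. Its other two parameters lie in $[\tau_i,2\tau_i]$, so they belong to the same step. It is therefore a code of the run. Hence the products form an inductive invariant that proves the property. For $A=A_m$ they belong to $A_{3m}$, and the Monniaux problem is undecidable.

Without products, consider the definable monotone map on $A^{Q\times\{0,1,2\}}$ that forms the three-fold products, takes their successors and the initial state, projects to each block and applies $\mu$. If the machine rejects, its least fixpoint meets the curve at the reject state. If the machine accepts, the least fixpoint lies below $(X_{q,j})$ and misses the curve there. So it is not computable.

Finally, if $A_m$ contains $\wp(\mathbb N)$, apply Lemma 6.1 to the constraints themselves. Then (3) also holds for infinite sparse sets. An invariant now exists iff the machine does not reject, which is not semidecidable. ∎

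**Proof of Theorem 3.2.** By Proposition 4.9, $A_m$ omits $\wp_{\rm fin}$ iff it satisfies FIC, and it omits $\wp_{\rm cof}$ iff $A_m^\partial$ satisfies FIC.

The positive halves of (a) and (b) are Corollary 5.2 and its transpose. The negative halves are Proposition 6.2 applied to $A_m$ or to $A_m^\partial$, since $\delta$ definably exchanges least and greatest fixpoints.

In (c), decidability follows from (b), and both lower bounds are in Proposition 6.2. If no $A_m$ contains $\wp(\mathbb N)$, all values are semialgebraic by Corollary 3.6. We can then enumerate formulas and decide, for each, whether some choice of real parameters makes it an abstract inductive invariant proving the property.

For (d), apply Lemma 6.1 to the constraints, to their limits, and to the limits of the transposed family. ∎

## 7 Future Work

Our termination proof gives no complexity bound, and Example 3.4 excludes an elementary one. We do not know whether fixpoints in a fixed domain, with a fixed number of variables, can be computed in primitive recursive time.

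Closure under arbitrary conjunctions is essential to our arguments. Domains of finite conjunctions, such as convex polyhedra, need not have best approximations, and we do not classify them. Nor do we classify domains for restricted classes of programs. The reduction of Section 6 uses nonlinear transitions, and for affine programs one should expect the answer to depend on the linear structure of the domain as well as on its order.
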